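# A Cycle Packing Bound on the Error of the Gap Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gap heuristic is nearly exact on most pancake states that have been tested, but on some states its error is linear. In this paper, we bound its error on every state in terms of a graph on the strips of that state. The error is at most an absolute constant times the fractional cycle packing number of this graph, and a randomized polynomial-time algorithm meets this bound in expectation. In particular, a state with $n$ gaps whose graph has girth $g$ can be sorted in $(1+O(1/g))n$ flips, and the order $1/g$ is optimal. We then show that, for fixed $\varepsilon>0$, at most $(N!)^{1-\varepsilon+o(1)}$ of the $N$-pancake states have error at least $\varepsilon N$. Finally, A\* with the gap heuristic expands $2^{O(N\log\log N)}$ states in expectation from a uniformly random state, although it expands $N^{\Omega(N)}$ in the worst case.

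## 1 Background

In this section, we fix our notation and define the graph used to bound the error. Logarithms are to base 2, and implicit constants are absolute.

### 1.1 Gaps and Strips

An **$N$-pancake state** is a permutation $\pi$ of $1,\dots,N$, read from top to bottom. A **flip** reverses a prefix, and $h^*(\pi)$ is the least number of flips that sort $\pi$. We regard the plate as pancake $N+1$.

Two touching pancakes form an **adjacency** if their sizes differ by 1, and a **gap** otherwise. The **gap heuristic** $h^G$ counts the gaps (Helmert 2010). A flip changes one touching pair, so it is **gap decreasing**, **gap neutral** or **gap increasing**. At most two flips in any state are gap decreasing. The **error** of the heuristic is
$$\operatorname{err}(\pi)=h^*(\pi)-h^G(\pi)\ge 0 .$$

A **strip** is a maximal run of pancakes without a gap. We include the plate in the last strip, so a state with $n$ gaps has $n+1$ strips.

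### 1.2 Burnt Stacks

A **burnt stack** (Gates and Papadimitriou 1979) consists of $n$ **items**, each with two distinguishable **sides**, on a plate with one side. Two touching sides form a **contact**. The flip at a contact turns over everything above it. The former top side then meets the lower side of the contact, and the upper side becomes the top. The goal prescribes the order and orientation of the items.

A state with $n$ gaps gives a burnt stack of $n$ items. Its last strip is the plate. Every other strip is an item whose sides are its small and large ends, named arbitrarily if the strip is a single pancake. Sorting this burnt stack sorts the state.

**Lemma 1.1.** *If an upper part of a burnt stack is divided into $k$ blocks, they can be put in any order and orientation by at most $3k$ flips, none of which cuts a block. In particular, two stacks that share all but $k$ of their contacts are at most $3k$ flips apart.*

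*Proof.* Work from the bottom. Bring the next block to the top, orient it, and flip it into place. ∎

### 1.3 The Gap Graph

**Definition 1.** The **gap graph** $\Gamma$ of a burnt stack has the items and the plate as vertices. It has a **stack edge** for each contact of the stack and a **goal edge** for each contact of the goal.

For a state $\pi$, the vertices of $\Gamma(\pi)$ are thus the strips. The stack edges are the gaps, and the goal edges join strips with consecutive ranges of sizes. Parallel edges are kept and form a cycle of length 2. The **girth** is the length of a shortest cycle.

**Definition 2.** For a multigraph $G$, let $\tau(G)$ be the least total weight of a non-negative edge weighting in which every cycle has weight at least 1.

By linear programming duality, $\tau(G)$ is the fractional version of the maximum number of edge-disjoint cycles. An optimal weighting can be found in polynomial time, since a violated constraint is found by computing a lightest cycle.

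## 2 Cycles and Heuristic Error

In this section, we state our main result and relate it to earlier work.

Valenzano and Yang (2017a) determine how many flips are needed to remove one gap. The most difficult cases are Fischer-Ginzinger (FG) states, whose strips are descending and in order. In a companion paper (2017b), they show that the error can be linear, observe that it rarely exceeds 2 on random states, and construct harder test sets. This raises the question of what a state must contain for its error to be large.

The known general bounds do not answer this question. Fischer and Ginzinger (2005) give a 2-approximation based on counting gaps. Cibulka (2011) sorts a random state in $17N/12+O(1)$ flips on average. Qin, Sun, and Wang (2026) sort every state in $(4/3+o(1))N$ flips. An efficient exact test is unlikely, since deciding whether the error is zero is NP-hard (Bulteau, Fertin, and Rusu 2015).

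In an FG state, every gap is parallel to a goal edge, so the gap graph is a union of cycles of length 2. We show that a large error always requires a large packing of cycles.

**Theorem 2.1.** *There is a constant $C\ge1$ such that, for every state $\pi$ with $n\ge2$ gaps and every set $F$ of its gaps,*
$$\operatorname{err}(\pi)\le |F|+C\left(\tau(\Gamma(\pi)-F)+\frac{n}{\log n}\right).$$
*Given $\pi$ and $F$, a randomized polynomial-time algorithm sorts $\pi$ using an expected number of flips that exceeds $n$ by at most this bound.*

**Corollary 2.2.** *Every state satisfies $\operatorname{err}(\pi)=O(\tau(\Gamma(\pi)))$. If $\Gamma(\pi)$ has girth at least $g$, then $h^*(\pi)\le(1+O(1/g))\,h^G(\pi)$.*

*Proof.* The error is zero if $n\le1$. Otherwise, take $F=\emptyset$. A multigraph with $v$ vertices and at least $3v/2$ edges has a cycle of length $O(\log v)$ (Alon, Hoory, and Linial 2002). Since $\Gamma(\pi)$ has $n+1$ vertices and $2n$ edges, removing such cycles one at a time gives $\Omega(n/\log n)$ edge-disjoint cycles. Thus $n/\log n=O(\tau(\Gamma(\pi)))$, which proves the first claim. For the second, give every edge weight $1/g$. ∎

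We prove Theorem 2.1 in the next two sections.

## 3 Scheduling Runs of Gap Decreasing Moves

In this section, we show that many randomly placed runs of moves can be performed with constant overhead per run.

We use the terminology of Qin, Sun, and Wang (2026). A **row** is a sequence of distinct contacts, called its **cuts**. Each cut has one side named its **entry** and the other its **exit**. To **execute** a row is to flip at its cuts in order. The row is **ready** if, in doing so, the entry would be the lower side at every flip. Executing a ready row puts the exit of each cut in contact with the entry of the next. These contacts are the **joins** of the row.

Proposition 9 of Qin, Sun, and Wang is the closest earlier result. It executes a bounded number of classes of rows, each row of bounded length, with $o(n)$ extra flips. We need rows of logarithmic length and about $\sqrt n$ classes. Cibulka (2011) suggested looking for runs of logarithmic length, and tested this experimentally. The tickets in the proof below are a form of rejection sampling, similar in spirit to the soft local times of Popov and Teixeira (2015).

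Say that a row **fails** in a procedure unless it is executed while ready.

**Lemma 3.1.** *Let $\ell\ge1$ be an integer and $q=2^\ell$. Suppose a burnt stack contains $m\le q^{30}$ disjoint rows, each with at most $\ell$ cuts. Suppose that no item touches two cuts, that the plate touches none, and that the order and orientations of the cuts are uniformly random.*

*Then there is a randomized procedure, polynomial in $q$ and the size of the stack, that executes each row at most once and makes at most $6q^5$ other flips. The expected total number of cuts in failed rows is $O(m)$.*

*Proof.* We track the cuts in a **frame**, which is a column of $q^{70}$ slots, each of which can be turned over. Draw one independent uniform slot for each cut, sort these slots, and assign them to the cuts in stack order. The slot assigned to a cut is its **mark**. Since the order of the cuts is uniform, the marks are independent and uniform.

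The positions in the frame are divided into $q$ equal intervals, called **cells**. There are two operations on the frame.

- A **frame flip** at a mark reverses and turns over the slots from the top down to that mark.
- A **shuffle** acts independently on each cell. It rotates the slots of the cell cyclically by a uniform amount. With probability $1/2$, it then reverses the cell and turns its slots over.

We copy a frame flip on the stack by flipping at the corresponding cut. A shuffle rearranges at most $2q$ intervals. By Lemma 1.1 and the separation of the cuts, it can be copied with at most $6q$ flips that break no remaining cut. The remaining cuts therefore stay in the same order as their marks, and have been turned over equally often modulo 2.

If two marks coincide, we run the frame alone and count all rows as failed. This has probability at most $q^{-8}$, so it contributes $O(m)$ to the expectation.

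*The procedure.* Suppose row $j$ has $k$ cuts. Let $s_j\in\{0,1\}^k$ record which of its entries are initially upper sides. The vectors $s_j$ are uniform, and independent of each other and of the marks.

The current **word** of row $j$ is defined by imagining its frame flips being made now. Bit $i$ is the parity of the number of times its $i$-th mark would have been turned over before its own flip. The row is ready exactly when its word is $s_j$.

Row $j$ receives an independent **ticket** $U_j$, uniform in $\{1,\dots,q^4/2^k\}$. Thus $(s_j,U_j)$ is uniform in a set $\Omega_j$ of size $q^4$.

There are $T=q^4-q^3$ rounds. Each begins with a shuffle and then **tests** the unexecuted rows in a fixed order. A row is **crowded** in a round if two of its marks share a cell when the round begins. A test returns the current word of the row, except that for a crowded row it returns a fresh uniform substitute.

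The **label** of a test is $(u,r)$ if it returns $u$ for the $r$-th time for that row. We execute row $j$ immediately after a test with label $(s_j,U_j)$. Call a row **unlucky** if it is never executed, or is crowded in the round in which it is executed. When the marks are distinct, only unlucky rows fail.

*An ideal run.* Now use the same frame operations and tests, but a different execution rule. Each row draws an independent uniform $t_j\in\{1,\dots,q^4\}$. It is executed at its test in round $t_j$, or never if $t_j>T$.

In this run, a mark has no influence on the frame before its own flip. The marks of row $j$ are therefore independent and uniform at the start of round $t_j$. Hence the row is unlucky with probability at most $(1+\ell^2)/q$.

Fix the values $t_i$, and consider the ideal run in which row $j$ is tested but never executed. Every frame flip uses a mark that has had no earlier influence. The positions of the frame flips are thus independent and uniform. They are also independent of all shuffles and of the initial marks of row $j$. Condition on these positions.

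Suppose row $j$ is not crowded in some round. Given the earlier rounds and the positions of its marks after the shuffle, the shuffle turns its marks over independently with probability $1/2$. Each bit of its word is the corresponding turn bit plus a quantity fixed by our conditioning. The word is therefore uniform. A substitute word is uniform as well, so the $T$ tests return independent uniform words.

Call the ideal run **regular** if every label of every row $j$ lies in $\Omega_j$. Put $B=q^4/2^k\ge q^3$. In $T$ tests, a given word is returned a binomial number of times with mean $(1-1/q)B$. By the Chernoff bound, this number exceeds $B$ with probability at most $e^{-B/(2q^2)}\le e^{-q/2}$. The ideal run agrees with the run just considered until row $j$ is executed. It is therefore regular with probability at least $1-mqe^{-q/2}$.

*Comparing the runs.* Fix the marks, shuffles and substitute words. We map each vector $(t_j)$ with a regular run to a vector of pairs $(s_j,U_j)$.

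- If $t_j\le T$, take the label of row $j$ in round $t_j$.
- If $t_j>T$, take the $(t_j-T)$-th element of $\Omega_j$, in a fixed order, among those that never occur as a label of row $j$.

The labels of a row are distinct, so this is well defined. By induction over the tests, the procedure with these pairs reproduces the ideal run. We can thus recover $(t_j)$ from the pairs, and the map is injective.

Both kinds of vector are uniform on sets of size $q^{4m}$. The procedure and the ideal run can therefore be coupled to agree whenever the ideal run is regular. The expected number of cuts in unlucky rows is then at most
$$\ell m\left(\frac{1+\ell^2}{q}+mqe^{-q/2}\right)=O(m).\qquad∎$$

## 4 Sorting an Arbitrary State

In this section, we apply Lemma 3.1 to a stack that is not random. We break the stack into pieces and reconnect them at random once. We then prescribe all intermediate stacks in advance, so that each is uniformly arranged regardless of the flips used to reach it.

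Fix a burnt stack with $n$ items and gap graph $\Gamma$. By Lemma 1.1, we may assume that $n$ is large. Put
$$\ell=\lfloor(\log n)/20\rfloor,\qquad A=\lceil\sqrt n\,\rceil .$$
Take an optimal weighting of $\Gamma$ and add $1/\ell$ to every weight. The total weight is now
$$W=\tau(\Gamma)+2n/\ell .$$

### 4.1 Segments and Steps

As pairs of sides, the stack and goal edges form alternating cycles and at most one alternating path. This is the breakpoint graph of Bafna and Pevzner (1996). The edges of an alternating cycle contain a cycle of $\Gamma$, so there are at most $W$ alternating cycles.

Moving greedily along each component, partition the stack edges into **segments**. A segment is an alternating path
$$r_1,d_1,r_2,\dots,d_{k-1},r_k$$
with stack edges $r_i=\{a_i,b_i\}$ and goal edges $d_i=\{b_i,a_{i+1}\}$. It either has $k=1$ or has weight at most $1/5$. In particular, $k\le\ell$. Unless a segment is last in its component, adding the next two edges would take its weight above $1/5$. The number $M$ of segments is therefore $O(W)$.

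To **switch** a segment, replace $r_1,\dots,r_k$ by $d_1,\dots,d_{k-1}$ and the **closing contact** $\{b_k,a_1\}$. Give each segment an independent uniform **class** in $\{1,\dots,2A\}$. Let $X_i$ be the set of contacts obtained by switching all segments of class at most $i$. Then $X_0$ is the initial stack, and all but at most $M$ contacts of $X_{2A}$ belong to the goal.

The set $X_i$ need not be a stack. It strings the items into a path ending at the plate and possibly some closed **rings**. A **chain** between two contacts is the sequence of items between them, on their path or on one arc of their ring.

We work from both ends towards $X_A$. For $i\le A$, **step $i$** has **source** $X_{i-1}$ and **target** $X_i$. For $i>A$, it has source $X_i$ and target $X_{i-1}$. In either case, the $k$ source contacts of a segment of class $i$ form a row whose $k-1$ joins belong to the target. The cuts of these rows are the **cuts of the step**.

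### 4.2 Separating the Cuts

We choose a set $Z$ of items in three stages.

1. Include every item that has a side in a closing contact.
2. Include each item independently with probability $\min(1,x)$, where $x$ is the total weight of its edges in $\Gamma$.
3. For each step, consider every chain in its source between two of its cuts. If the chain contains no item from the first two stages, include one of its items.

**Lemma 4.1.** *The expected size of $Z$ is $O(W)$.*

*Proof.* The first two stages contribute at most $2M+2W$ in expectation. For the third, fix step $i$ and condition on which segments are switched in its source. Call a segment a **candidate** if it could still have class $i$. Candidates have class $i$ independently, each with probability at most $1/A$.

A chain whose interior contacts have total weight $\lambda$ avoids the second stage with probability at most $e^{-\lambda}$. A chain that contains or ends at a closing contact cannot avoid the first stage, so we ignore such chains. There are two cases to consider.

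*Case 1: The two cuts belong to different segments.*

Every edge has weight at least $1/\ell$. The sum of $e^{-\lambda}$ over all chains is therefore $O(n\ell)$. This case contributes $O(n\ell/A^2)$ for each step, and $O(n\ell/A)=O(W)$ in total.

*Case 2: The two cuts belong to the same segment.*

Delete the closing contacts from the source. At most $M+1$ paths remain. At most $W$ rings remain, since they are disjoint cycles of $\Gamma$.

Divide each path and ring greedily into **stretches** of consecutive contacts, each a single contact or of weight at most $1/5$. Two consecutive stretches have total weight above $1/5$, except possibly at one place on each ring. There are thus $O(W)$ stretches.

Suppose a candidate $\sigma$ has source contacts $e\ne e'$ in stretches $I$ and $I'$. Each of $\sigma$, $I$ and $I'$ has weight at most $1/5$. Between $e$ and $e'$, the segment has an edge $f$ that is not in the source.

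If $I=I'$, then $\sigma\cup I$ contains a cycle through $f$. If another candidate $\sigma'$ also has source contacts in both $I$ and $I'$, then $\sigma\cup I\cup\sigma'\cup I'$ contains a cycle through $f$. In both situations the cycle has weight at most $4/5$, which is impossible.

Hence $I\ne I'$, and the pair $I,I'$ determines the pair $e,e'$. A chain passing through $p$ whole stretches between $I$ and $I'$ has $\lambda\ge(p-2)/10$. Summing over $I$, the two directions and $p$, the sum of $e^{-\lambda}$ in this case is $O(W)$. This contributes $O(W/A)$ for each step, and $O(W)$ in total. ∎

**Lemma 4.2.** *Every ring of every $X_i$ contains an item of $Z$.*

*Proof.* The set $X_0$ has no rings. A ring of $X_{2A}$ must use a closing contact, since the goal has no rings, and so it meets $Z$. It remains to pass from the source of a step to its target.

Suppose a ring of the target avoids $Z$. It is not a ring of the source, so it uses a contact supplied by the step. Follow the ring from this contact to the next such contact. The items passed avoid $Z$, and in the source they connect two sides belonging to cuts of the step. If the cuts are distinct, this contradicts the third stage. If they are the same, the source has a ring avoiding $Z$. ∎

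### 4.3 Constructing the Solution

**Lemma 4.3.** *A randomized polynomial-time algorithm sorts any burnt stack of $n\ge2$ items in an expected $n+O(\tau(\Gamma)+n/\log n)$ flips.*

*Proof.* Replace each item by two **halves** joined by an **inner contact**. It suffices to sort this larger stack, because deleting one half of each item turns every flip into a flip or into no move.

Fix the classes and $Z$, and put $z=|Z|$. Remove the inner contacts of the items in $Z$. By Lemma 4.2, the remaining inner contacts together with $X_i$ form $z$ movable **pieces** and one piece containing the plate. The free ends of the pieces are the same for every $i$. They are the $2z$ exposed inner sides and the initial top side.

Choose a single uniform matching $J$ of these $2z+1$ ends that leaves one end unmatched. For each $i$, it connects the pieces into a path from the plate and some rings. The expected number of rings is $O(\log n)$. Indeed, when we reveal $J$ along one component at a time and $j$ pieces are unvisited, the current component ends with probability $1/(2j+1)$.

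Open each ring at a uniformly chosen pair of $J$. Put the opened rings on top of the path, in uniform order and with uniform orientations, and call the resulting stack $Y_i$. The construction is invariant under permuting and reversing the movable pieces. Their order and orientations in $Y_i$ are therefore uniform.

Consider step $i$, and let $m_i$ be its number of rows. By the choice of $Z$, each piece of its source contains at most one cut. Discard the row with a cut in the piece containing the plate, if there is one. The remaining cuts lie on distinct movable pieces, so their order and orientations are uniform. Since $q=2^\ell$ satisfies $q^5\le n^{1/4}$ and $n\le q^{30}$, Lemma 3.1 applies.

Run its procedure on the source stack. The contacts of the target stack that can be missing afterwards are:

- one contact for each successful row;
- the target contacts of failed or discarded rows;
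- at most $6q^5$ contacts broken by the other flips;
- contacts affected by opening and stacking the rings in the source or target.

Their expected number is $O(m_i+n^{1/4})$, and we restore them using Lemma 1.1. This connects $Y_{i-1}$ and $Y_i$ using at most one flip per cut of the step and an expected $O(m_i+n^{1/4})$ further flips. For $i>A$, we perform the resulting sequence backwards.

The steps have $n$ cuts altogether. By linearity of expectation, which needs no independence between the steps, we go from $Y_0$ to $Y_{2A}$ in an expected $n+O(M+n^{3/4})$ flips. By Lemma 1.1, reaching $Y_0$ takes at most $3z$ flips, and sorting $Y_{2A}$ takes at most $3(z+M)$. Averaging over the classes and $Z$, Lemma 4.1 gives a total of $n+O(W)$. ∎

We now complete the proof by paying one flip for each gap in $F$.

*Proof of Theorem 2.1.* Pass to the burnt stack of strips, and flip at the contacts of $F$ in a uniformly random order. The gap graph $\Gamma'$ of the resulting burnt stack is $\Gamma(\pi)-F$ together with $|F|$ new edges. Each new edge except the first joins sides of two members of $F$ that are consecutive in the order. By Lemma 4.3, it suffices to show that
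$$\mathbb E\,\tau(\Gamma')\le\tau(\Gamma(\pi)-F)+O(n/\log n).$$

Let $L=\lceil c\log n\rceil$ for a small constant $c>0$. If $|F|<2L$, give every new edge weight 1.

Otherwise, count the cycles of length at most $L$ that use $j\ge1$ new edges and avoid the first new edge. The rest of such a cycle consists of $j$ possibly trivial paths between sides of members of $F$. There are at most $|F|^j2^{O(L)}$ choices of these paths. The cycle then requires $j$ specified pairs to be consecutive in the order. This has probability at most
$$2^j\frac{(|F|-j)!}{|F|!}\le\left(\frac4{|F|}\right)^j .$$
The expected number of such cycles is thus $2^{O(L)}$, which is $O(\sqrt n)$ for small $c$.

Start with an optimal weighting of $\Gamma(\pi)-F$. Give weight 1 to the first new edge and to one new edge on each cycle just counted. Then add $1/L$ to every edge. Every cycle of $\Gamma'$ now has weight at least 1, and the expected added weight is $O(n/\log n)$. ∎

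## 5 States with Large Error

In this section, we show that the dependence on the girth and the coefficient of $|F|$ are optimal. We begin with an unsigned version of the cycle lower bound of Labarre and Cibulka (2011).

The **difference graph** of $\pi$ has vertices $1,\dots,N+1$. Its edges are the pairs that touch in exactly one of $\pi$ and the goal. Let $\kappa(\pi)$ count its components that have an edge and do not contain the top pancake.

**Lemma 5.1.** *Every state satisfies $\operatorname{err}(\pi)\ge\kappa(\pi)$.*

*Proof.* It suffices to show that a flip lowers $h^G+\kappa$ by at most 1. Let $t$ be the top pancake, and suppose the flip replaces the touching pair $uv$ by $tv$. Among the counted components, only those containing $u$ or $v$ can be affected.

If the flip is gap decreasing, both $tv$ and $uv$ are edges of the difference graph, so no counted component is affected. If it is gap neutral, one of them is an edge, so at most one is affected. If it is gap increasing, at most two are affected, while $h^G$ rises by 1. ∎

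**Theorem 5.2.** *Let $k,g\ge2$, and let $n$ be a sufficiently large multiple of $k$. There is a $2n$-pancake state with $n$ gaps and error at least $n/k$, whose gap graph contains $n/k$ edge-disjoint cycles of length $2k$ and no other cycle of length less than $g$.*

*Proof.* For a partition of $\{1,\dots,n\}$ into groups of size $k$, form a graph $H$ as follows. Take the path $1,\dots,n$, and add a vertex for each group, joined to its members. We first make the girth of $H$ at least $3g$, using the switching argument of Erdős and Sachs (1963).

Choose a partition with the largest girth $\gamma$ and, subject to this, the fewest cycles of length $\gamma$. Suppose $\gamma<3g$, and take an edge $iB$ on such a cycle, where $B$ is a group. Degrees are bounded, so for large $n$ there is a membership edge $i'B'$ at distance more than $3g$ from it. Exchange the groups of $i$ and $i'$, which destroys the cycle.

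Any new cycle contains either a path between the two distant edges, or both an $i$–$B$ path and an $i'$–$B'$ path. Its length is then more than $3g$ or at least $2\gamma$. This contradicts our choice of partition.

Now start with the sorted stack, and let contact $i$ be $\{2i,2i+1\}$. For each group in turn, cut the stack at its $k$ contacts, and reverse in place each of the $k-1$ blocks between them. If the cuts are numbered $1,\dots,k$ from the top, the new contacts connect cuts
$$(1,2),\ (1,3),\ (2,4),\ \dots,\ (k-2,k),\ (k-1,k).$$
For $k=2$, both connect cuts 1 and 2. The old and new contacts thus form one alternating cycle of length $2k$.

The resulting strips are the pairs $\{2i-1,2i\}$ and the plate, and pancake 1 is still on top. Each group gives one component of the difference graph. The error is therefore at least $n/k$ by Lemma 5.1. No group contains consecutive integers, so each group also gives a cycle of the gap graph.

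Any other cycle of the gap graph enters some strip at one pancake and leaves it at the other. Map each such crossing to the corresponding path edge of $H$, each goal edge to its vertex, and each stack edge to two edges through its group. This gives a closed walk in $H$ that is at most three times as long and uses some path edge exactly once. The walk contains a cycle, so the original cycle has length at least $g$. ∎

Taking $k=g$ gives states of girth at least $g$ and error at least $n/g$, which matches Corollary 2.2. Now take $k=2$, and let $F$ contain one gap from each group. Then $\operatorname{err}(\pi)\ge|F|=n/2$, while $\tau(\Gamma(\pi)-F)\le2n/g$. Since $g$ is arbitrary, the coefficient of $|F|$ in Theorem 2.1 cannot be lowered.

## 6 The Number of Hard States

In this section, we use Theorem 2.1 to count the states with large error. The idea is that a gap on a short cycle can be described by a short route around it.

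**Theorem 6.1.** *For $N\ge2$ and every integer $k\ge0$, the fraction of $N$-pancake states with error at least $k$ is at most*
$$N^{-k}\left(2+\frac{k\log N}{N}\right)^{O(N)} .$$
*If $k\le(N-1)/4$, this fraction is at least $N^{-4k-1}$.*

*Proof.* Put $y=\lceil4CN/\log N\rceil$. The upper bound is trivial if $k\le y$, so assume that $j=k-y$ is positive.

Let $\pi$ have error at least $k$. Repeatedly remove a gap from a shortest cycle of what remains of $\Gamma(\pi)$. Every cycle contains a gap, since the goal edges form a path. Let $g_i$ be the girth after $i$ removals, with $g_i=\infty$ if no cycle remains. Theorem 2.1 gives
$$k\le i+\frac{2CN}{g_i}+\frac{2CN}{\log N}.$$
For $i<j$, this implies $g_i\le4CN/(k-i)$. We can therefore make $j$ removals, and the cycles used have total length at most
$$L=4CN\ln(k/y).$$

The removed gaps divide the stack into $j+1$ blocks, one of which contains the plate. We encode $\pi$ in two parts. The first is the unordered set of blocks, each read from top to bottom. There are $\binom Nj N!/j!$ possibilities, and this part determines the strips.

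The second part lists one route for each block without the plate, in order of smallest pancake. The route leads from the bottom strip of the block to the strip beneath it, along the rest of the cycle from which that gap was removed. Each step goes up or down in the stack, or to the next smaller or larger strip. With a symbol to end each route, there are at most $5^{L+1}$ possibilities.

A route avoids its own gap and all gaps removed earlier. As long as some gaps are unknown, the route of the last one removed can therefore be followed using known edges. Repeatedly following any route that can be completed recovers $\pi$.

The fraction in question is thus at most $2^N5^{L+1}/j!$. We have
$$1/j!\le e^NN^{-j}=2^{O(N)}N^{-k}\qquad\text{and}\qquad 5^L=(k/y)^{O(N)},$$
which gives the upper bound.

For the lower bound, let $m=N-4k-1$. Take any permutation of $1,\dots,m$, followed by $m+1$ and then the $k$ blocks $\langle a+1,a+3,a+2,a+4\rangle$ for $a=m+1,m+5,\dots$. Each block is a component counted by $\kappa$. By Lemma 5.1, all $m!\ge N!/N^{4k+1}$ of these states have error at least $k$. ∎

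The fraction is therefore $N^{-\Theta(k)}$ for all $k$ between a sufficiently large multiple of $N/\log N$ and $(N-1)/4$. For fixed $\varepsilon>0$, at most $(N!)^{1-\varepsilon+o(1)}$ states have error at least $\varepsilon N$.

The proof of Theorem 2.1 and the upper bound count apply equally to burnt stacks, with items in place of strips. As a special case, they give the average of $n+O(n/\log n)$ flips conjectured by Cibulka (2011).

We finish with the cost of optimal search. Here it matters that the coefficient of $|F|$ is exactly 1, because the resulting factor $N^{-k}$ cancels the extra work caused by an error of $k$.

**Corollary 6.2.** *From a uniformly random $N$-pancake state, A\* with the gap heuristic and duplicate detection expands $2^{O(N\log\log N)}$ states in expectation. In the worst case it expands $N^{\Omega(N)}$ states. Both bounds hold for any tie-breaking rule.*

*Proof.* Suppose the initial state $\pi$ has error $k$. Since $h^G$ is consistent, A\* expands each state at most once, and only if its distance from $\pi$ plus its heuristic value is at most $h^*(\pi)$. Every move that is not gap decreasing raises path length plus heuristic value by at least 1.

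Each expanded state is therefore reached by a path of length at most $3N$ with at most $k$ such moves. At most two moves in any state are gap decreasing, so there are at most $3^{3N+1}N^k$ of these paths. Multiplying by the bound of Theorem 6.1 and summing over $k\le3N$ gives $(\log N)^{O(N)}$.

For the worst case, take the state of Theorem 5.2 with groups of size 2. Add at most three sorted pancakes at the bottom to reach size $N$. It has $n=\Theta(N)$ gaps and error at least $n/2$. Flip at any $n/2-1$ distinct original gaps, in any order. None of these flips is gap increasing, so A\* must expand the resulting state.

The contact made by each of these flips survives. Starting from pancake 1, these contacts identify the flipped gaps one after another. The resulting states are thus distinct, and there are at least $(n/2)^{n/2-1}=N^{\Omega(N)}$ of them. ∎

## 7 Conclusion

We have shown that the error of the gap heuristic on any state is at most a constant times the fractional cycle packing number of its gap graph. This gives the optimal order of the error for each girth. It also shows that states with linear error are superexponentially rare, and that A\* is far faster on average than in the worst case.

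Our constant $C$ is not optimized, and we do not improve the bounds on the diameter of the pancake graph. The bound also never falls below order $n/\log n$, so it does not establish the bounded error observed on random states.

## References

Alon, N.; Hoory, S.; and Linial, N. 2002. The Moore bound for irregular graphs. *Graphs and Combinatorics* 18.

Bafna, V., and Pevzner, P. A. 1996. Genome rearrangements and sorting by reversals. *SIAM Journal on Computing* 25.

Bulteau, L.; Fertin, G.; and Rusu, I. 2015. Pancake flipping is hard. *Journal of Computer and System Sciences* 81.

Cibulka, J. 2011. On average and highest number of flips in pancake sorting. *Theoretical Computer Science* 412.

Erdős, P., and Sachs, H. 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.

Fischer, J., and Ginzinger, S. W. 2005. A 2-approximation algorithm for sorting by prefix reversals. In *European Symposium on Algorithms*.

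Gates, W. H., and Papadimitriou, C. H. 1979. Bounds for sorting by prefix reversal. *Discrete Mathematics* 27.

Helmert, M. 2010. Landmark heuristics for the pancake problem. In *Symposium on Combinatorial Search*.

Labarre, A., and Cibulka, J. 2011. Polynomial-time sortable stacks of burnt pancakes. *Theoretical Computer Science* 412.

Popov, S., and Teixeira, A. 2015. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society* 17.

Qin, C.; Sun, X.; and Wang, C. 2026. A four-thirds upper bound for pancake sorting. arXiv:2612.29200.

Valenzano, R., and Yang, D. S. 2017a. A formal characterization of the local search topology of the gap heuristic. arXiv:1705.04665.

Valenzano, R., and Yang, D. S. 2017b. An analysis and enhancement of the gap heuristic for the pancake puzzle. In *Symposium on Combinatorial Search*.
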